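# On the largest number of terms in an identifiable real decomposition of multilinear rank $(1,L,L)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many terms an essentially unique decomposition of an $I\times J\times K$ tensor into multilinear rank $(1,L,L)$ terms can have, where $L<J\le K$ and $I$ is arbitrary. Over $\mathbb C$, the known generic bound $(J-L)(K-L)$ can be exceeded by at most one. Over $\mathbb R$, we prove that for $L\ge 5J/6$ the answer is $d$ or $d+1$, where $d$ is the largest dimension of a space of real $J\times K$ matrices whose nonzero elements all have rank greater than $L$. For $J=K=L+1$ the answer is exactly $\max\{2,\rho(J)\}$, where $\rho$ is the Radon–Hurwitz function, while the complex answer is $2$. Real identifiability can therefore exceed the generic bound by an arbitrarily large factor.

## 1. Introduction

### 1.1. Content of the paper

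Yang et al. [12] study decompositions $\mathcal X=\sum_{r=1}^R a_r\otimes X_r$ with low-rank matrices $X_r$, over $\mathbb R$ and $\mathbb C$ at once. For independent $a_r$, their Theorem 1.7 characterizes uniqueness by the way the span of the $X_r$ meets a determinantal variety; see also De Lathauwer [6, Theorem 2.4]. They deduce generic uniqueness under conditions which, for equal ranks $L$, require $R\le K/L$. Domanov and De Lathauwer [7] improved this to $R\le\min\{I,(J-L)(K-L)\}$.

We study the largest $R$ for which the criterion holds for *some* matrices of rank $L$. No uniqueness theorem, generic or deterministic, can go beyond this number, and it turns out to depend strongly on the field.

Angelini, Bocci and Chiantini [2] found tensors that are identifiable over $\mathbb R$ although they have a finite number, greater than one, of complex decompositions. Ranestad, Seigal and Wang [9] showed that the span of random real points of a smooth variety can avoid further real points with positive probability only if their number is at most the codimension plus one. Our examples go far past that threshold and then have infinitely many complex decompositions. Nonsingular bilinear maps, which appear below, were related to typical ranks by Sumi, Miyazaki and Sakata [11].

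Our main construction deforms a space with no nonzero matrix of rank at most $L$ until it touches the determinantal variety, one point at a time. Moving between chambers of linear spaces is also the method of [9], for transversal intersections. Our dimension counts are in the spirit of the study of multiply tangent hyperplanes by Chiantini and Ciliberto [4].

### 1.2. Definitions

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and
$$1\le L<J\le K,\qquad p=J-L,\qquad c=(J-L)(K-L).$$

**Definition 1.1.** Let $\mathcal X=\sum_{r=1}^R a_r\otimes X_r$, where $0\ne a_r\in\mathbb K^I$ and $X_r\in\mathbb K^{J\times K}$ has rank $L$. The decomposition is *essentially unique* if every expression of $\mathcal X$ over $\mathbb K$ as a sum of at most $R$ nonzero terms $a'\otimes X'$ with $\operatorname{rank}X'\le L$ has the same terms, up to order. Let $\tau_{\mathbb K}(J,K,L)$ be the largest $R$ for which this happens for some $I$.

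Competing terms may thus have rank less than $L$, as in [7] and in the criterion of [12, Theorem 1.7].

**Definition 1.2.** Let $d_{\mathbb K}(J,K,L)$ be the largest dimension of a subspace of $\mathbb K^{J\times K}$ whose nonzero elements all have rank greater than $L$.

The matrices of rank at most $L$ form a cone of codimension $c$, so $d_{\mathbb C}=c$. Also $d_{\mathbb R}\le pK$, since a larger subspace contains a nonzero matrix whose first $p$ rows vanish.

A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. Let $r\#s$ be the least $k$ for which there is a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^k$. Then $d_{\mathbb R}(J,K,J-1)\ge R$ if and only if $R\#J\le K$.

If $J$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, put $\rho(J)=8a+2^b$. Adams, Lax and Phillips [1] proved that $d_{\mathbb R}(J,J,J-1)=\rho(J)$.

### 1.3. Main results

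**Theorem 1.3.** *We always have $\tau_{\mathbb K}\le d_{\mathbb K}+1$, and hence $\tau_{\mathbb C}\le c+1$. If $J\ge3p+2$, then*
$$\tau_{\mathbb R}(J,K,L)\ge\min\{d_{\mathbb R}(J,K,L),\ (J-3p)(K-3p)\}.$$
*In particular, if $L\ge5J/6$, then*
$$d_{\mathbb R}(J,K,L)\le\tau_{\mathbb R}(J,K,L)\le d_{\mathbb R}(J,K,L)+1.$$

**Theorem 1.4.** *For every $J\ge2$,*
$$\tau_{\mathbb R}(J,J,J-1)=\max\{2,\rho(J)\},\qquad \tau_{\mathbb C}(J,J,J-1)=2.$$

**Corollary 1.5.** *Let $J\ge6$ and $R\ge2$. Let $K_0$ be the least $K\ge J$ with $\tau_{\mathbb R}(J,K,J-1)\ge R$. Then*
$$\max\{(R\#J)-1,\ (R-1)\#J,\ R\#(J-1)\}\le K_0\le R\#J.$$

**Remark 1.** Lam [8] proved that $16\#16\le23$. So some real $16\times16\times23$ tensor has an essentially unique decomposition into $16$ terms of multilinear rank $(1,15,15)$. Here the generic bound is $8$ and the complex maximum is $9$.

**Remark 2.** By Theorem 1.4, both values allowed by Theorem 1.3 occur. The inequality $\tau_{\mathbb R}\ge d_{\mathbb R}$ needs some hypothesis on the format (Example 2).

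**Remark 3.** Unique decompositions with $R\ge c+2$ are necessarily nongeneric. For generic $X_r$, their span meets the rank-$L$ matrices transversally at $X_1$, hence in infinitely many lines.

### 1.4. Outline of the paper

Section 2 contains the upper bounds and the explicit examples. Section 3 contains the construction for the lower bound in Theorem 1.3.

## 2. Upper bounds and explicit constructions

We identify $(X_1,\dots,X_R)$ with the linear map $M(x)=\sum_r x_rX_r$. A *zero* of $M$ is a vector $x\ne0$ with $\operatorname{rank}M(x)\le L$. Zeros are counted up to scale. The next lemma is the criterion of [6, 12].

**Lemma 2.1.** *If the decomposition in Definition 1.1 is essentially unique, then the only zeros of $M$ are the coordinate vectors $e_1,\dots,e_R$. The converse holds if the $a_r$ are independent.*

*Proof.* Assume uniqueness. No two $X_r$ are proportional, since otherwise two terms could be merged. Suppose that $x$ is a zero with, say, $x_1=1$ and $x_2\ne0$. Then
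$$\mathcal X=a_1\otimes M(x)+\sum_{r\ge2}(a_r-x_ra_1)\otimes X_r.$$
The term with $r=2$ must equal $a_2\otimes X_2$, which is impossible.

Conversely, the condition on zeros makes the $X_r$ independent. If the $a_r$ are independent too, the slices of $\mathcal X$ span $\operatorname{im}M$. The matrices of any competing expression then form a basis of $\operatorname{im}M$. They are therefore multiples of the $X_r$, and the terms coincide. $\square$

The hyperplane $\sum x_r=0$ contains no $e_r$. Restricting $M$ to it proves $\tau_{\mathbb K}\le d_{\mathbb K}+1$. The lemma also shows that every positive number of terms up to $\tau_{\mathbb K}$ is attained, with $I=R$.

**Example 1.** Let $L=J-1$ and $K\le2L$, so that $c=K-L\le L$. Let $\mathcal P_j$ be the space of polynomials in $t$ of degree at most $j$. For $g\in\mathcal P_c$, let $M(g)^T$ be multiplication by $g$, as a map $\mathcal P_L\to\mathcal P_K/\mathbb Kt^c$. For $g\neq 0$, this map has a kernel exactly when $g$ is a monomial, and the kernel is then a line. Hence $\tau_{\mathbb K}\ge c+1$, with equality over $\mathbb C$.

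### 2.1. Proof of Theorem 1.4

*Proof.* Example 1 settles the complex case and gives $\tau_{\mathbb R}\ge2$.

Let $R=\rho(J)\ge3$, so that $J\ge4$. The Radon–Hurwitz construction [10] gives real $J\times J$ matrices $H_r$ such that $H(x)=\sum x_rH_r$ satisfies $|H(x)v|=|x||v|$. For a generic orthonormal frame $v_1,\dots,v_R$, the unit vectors $u_r=H_rv_r$ are pairwise nonproportional. Put
$$X_r=H_r-u_rv_r^T,$$
a matrix of rank $J-1$. If $x$ has two nonzero entries, then $\sum x_ru_rv_r^T$ has rank at least $2$ and Frobenius norm $|x|$. Its operator norm is thus less than $|x|$, so $M(x)$ is invertible. By Lemma 2.1, $\tau_{\mathbb R}\ge\rho(J)$.

Conversely, take a unique real decomposition with $R\ge3$. The function $\det M(x)$ does not vanish on the connected set $S^{R-1}\setminus\{\pm e_1,\dots,\pm e_R\}$. We may assume that it is positive there. Comparing $x$ and $-x$ shows that $J$ is even. Put $F(x)=\sum x_r\operatorname{cof}X_r$, where $\operatorname{cof}$ denotes the cofactor matrix. Uniformly on the sphere,
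$$\det(M(x)+\varepsilon F(x))=\det M(x)+\varepsilon\operatorname{tr}\big(F(x)^T\operatorname{cof}M(x)\big)+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ is positive at each $\pm e_r$. For small $\varepsilon>0$, the determinant is therefore positive on the whole sphere. By [1], $R\le\rho(J)$. $\square$

### 2.2. Proof of Corollary 1.5

*Proof.* The bounds $(R-1)\#J\le K_0\le R\#J$ follow from Theorem 1.3. Given a unique decomposition, let $u_r$ span the kernel of $X_r^T$. Appending the column $u_r$ to each $X_r$ gives a map with no zeros, so $R\#J\le K+1$. The map $(x,u)\mapsto M(x)^Tu$ becomes nonsingular when $u$ is restricted to a hyperplane containing no $u_r$. So $R\#(J-1)\le K$. $\square$

**Example 2.** We have $\tau_{\mathbb R}(3,4,1)<8\le d_{\mathbb R}(3,4,1)$. For the second inequality, take the kernel of quaternion multiplication $\mathbb R^3\otimes\mathbb R^4\to\mathbb R^4$.

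For the first, suppose that eight matrices satisfy the condition of Lemma 2.1. Their span has codimension $4$. It contains $uv^T$ exactly when $A(u)v=0$, for some $4\times4$ matrix $A(u)$ of linear forms. The ternary quartic $\det A(u)$ then has exactly eight real projective zeros, and so it is semidefinite. But a semidefinite ternary quartic with finitely many real zeros has at most four [5].

## 3. Proof of Theorem 1.3

If $L\ge5J/6$, then $J\ge6p$ and $(J-3p)(K-3p)\ge3pK/2\ge d_{\mathbb R}$. The last assertion of the theorem therefore follows from the others.

Assume $J\ge3p+2$, and put $R=\min\{d_{\mathbb R},(J-3p)(K-3p)\}$. The case $R\le c$ is covered by the generic bound of [7] quoted in Section 1.1. We may thus assume
$$c<R\le pK,\qquad R\le(J-3p)(K-3p),\qquad L\ge4,\qquad R-2<(L-3)(K-p).\tag{1}$$
The last inequality follows from $R\le K$ when $p=1$, and from $L-3\ge J-3p$ when $p\ge2$.

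Let $V=\mathbb R^{J\times K}$, with $n=JK$ and $\langle A,B\rangle=\operatorname{tr}A^TB$. Let $\Sigma_r$ be the manifold of matrices of rank $r$. Its normal and tangent spaces at $X$ are
$$N_X=\{\Lambda:X\Lambda^T=0,\ X^T\Lambda=0\},\qquad T_X=N_X^\perp.$$
Thus $\Lambda\in N_X$ if and only if $X\in N_\Lambda$.

Dimensions are those of semialgebraic sets, and *generic* means outside a semialgebraic subset of smaller dimension. We use the standard facts on dimensions of images and fibres, and Sard's theorem [3].

### 3.1. Nodes

Let $x$ be a zero of $M$, and let $X=M(x)$ have rank $r\ge1$. A *conormal* at $x$ is a nonzero $\Lambda\in N_X$ orthogonal to $\operatorname{im}M$. If there is none, then $M$ is transversal to $\Sigma_r$ at $x$, and every nearby map has a zero near $x$.

Suppose that $\Lambda$ is a conormal. Choose $j$ with $x_j\ne0$ and let $E=\{y:y_j=0\}$. Change bases in $\mathbb R^J$ and $\mathbb R^K$, transforming conormals dually, so that
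$$X=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}0&0\\0&\lambda\end{pmatrix},\qquad M(y)=\begin{pmatrix}\alpha(y)&\beta(y)\\\gamma(y)&\delta(y)\end{pmatrix}\quad(y\in E).$$
Then $\operatorname{im}\delta\subset\lambda^\perp$. For small $y$ we have $\operatorname{rank}M(x+y)=r+\operatorname{rank}\sigma(y)$, where
$$\sigma=\delta-\gamma(I_r+\alpha)^{-1}\beta.$$
Put $Q=\langle\lambda,\gamma\beta\rangle$ and
$$\varphi=-\langle\lambda,\sigma\rangle=Q-\langle\lambda,\gamma\alpha\beta\rangle+O(|y|^4).$$

**Definition 3.1.** The zero $x$ is a *node* with conormal $\Lambda$ if $r=L$ and $Q$ is definite on $\ker\delta$. A *null pair* is a pair $(y,\mu)\ne(0,0)$, with $y\in\ker\delta$ and $\mu\in\lambda^\perp$, such that
$$\langle\lambda,\gamma(y)\beta(z)+\gamma(z)\beta(y)\rangle=\langle\mu,\delta(z)\rangle\qquad\text{for all }z\in E.\tag{2}$$

Being a node does not depend on the choices made. Indeed, $y\in\ker\delta$ means that $M(y)\in T_X$, and then $Q(y)=\langle\Lambda,Z\rangle$ for any curve $X+tM(y)+t^2Z+\cdots$ in $\Sigma_L$. Adding a multiple of $x$ to $y$ does not change $\beta,\gamma,\delta$.

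Condition (2) says that $\operatorname{im}M$ is orthogonal to
$$D=\begin{pmatrix}0&\gamma(y)^T\lambda\\\lambda\beta(y)^T&-\mu\end{pmatrix}.\tag{3}$$
It implies $Q(y)=0$. There is no null pair with $y=0$ if and only if $\operatorname{im}\delta=\lambda^\perp$. A vector $y\ne0$ belongs to a null pair if and only if it lies in the radical of $Q|_{\ker\delta}$.

**Lemma 3.2.** *Let $x$ be a node of $M$ with conormal $\Lambda$. Let $(M',\Lambda')$ be sufficiently close to $(M,\Lambda)$, with $\operatorname{rank}M'(x)=L$ and $\Lambda'$ a conormal of $M'$ at $x$. Then $x$ is a node of $M'$, and it is the only zero in a neighbourhood independent of $M'$.*

*Proof.* For a suitable sign and large $C$, the form $\pm Q+C|\delta|^2$ is positive definite on $E$ (Finsler's lemma). Choose the bases continuously in $M'$. The function $\pm\varphi'+C|\sigma'|^2$ vanishes at $0$ together with its gradient. Its Hessian is positive definite on a fixed ball. Both assertions follow. $\square$

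When $\operatorname{im}\delta=\lambda^\perp$, the set $\Gamma=\{y:\sigma(y)\in\mathbb R\lambda\}$ is a manifold near $0$, with tangent space $\ker\delta$. If also $r=L$, the zeros of $M$ near $x$ correspond to the zeros of $\varphi|_\Gamma$.

**Lemma 3.3.** *Let $x$ be an isolated zero with $M(x)\ne0$. If $x$ has a conormal without null pairs, then $x$ is a node.*

*Proof.* We have $\operatorname{im}\delta=\lambda^\perp$. Suppose $r<L$. Near $0$, the map $\sigma$ embeds a complement of $\ker\delta$ as a hypersurface with an equation
$$\langle\lambda,F\rangle+O(|F|^2)=0.$$
The rank-one matrices $F$ of small norm $\varepsilon$ form a connected set, on which the left side takes both signs. So $\operatorname{rank}\sigma(y)=1$ for arbitrarily small $y\neq0$. This contradicts isolation.

Hence $r=L$. The Hessian $2Q|_{\ker\delta}$ of $\varphi|_\Gamma$ is nondegenerate. By the Morse lemma and isolation, it is definite. $\square$

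**Lemma 3.4.** *Let $r=L$ and $\operatorname{im}\delta=\lambda^\perp$. Suppose that $M$ is a limit of maps $M'$ that have a node at $x$ with conormal $\Lambda$, and no other zero in a fixed neighbourhood. If $x$ is not a node of $M$, there is a null pair $(y,\mu)$ with $y\ne0$ and*
$$\kappa:=\langle\mu,\gamma(y)\beta(y)\rangle-\langle\lambda,\gamma(y)\alpha(y)\beta(y)\rangle=0.$$

*Proof.* By the implicit function theorem, the manifolds $\Gamma'$ are graphs over a fixed ball in $\ker\delta$, and they converge to $\Gamma$. On this ball, $\varphi'$ vanishes only at the centre, where it has a strict local extremum. So $\varphi'|_{\Gamma'}$ does not change sign, and neither does $\varphi|_\Gamma$.

Thus $Q|_{\ker\delta}$ is semidefinite but not definite, which gives a null pair with $y\ne0$. Take a curve $ty+t^2w+O(t^3)$ in $\Gamma$. Since $\langle\mu,\sigma\rangle=0$ along it, we have $\langle\mu,\delta(w)\rangle=\langle\mu,\gamma(y)\beta(y)\rangle$. By (2) with $z=w$, we get $\varphi=\kappa t^3+O(t^4)$ along the curve. Hence $\kappa=0$. $\square$

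### 3.2. Generic conormals

**Lemma 3.5.** *Let $U\subset\mathbb R^{L\times(K-p)}$ be a subspace of dimension at most $R-2$. The pairs $(B,C)\in\mathbb R^{L\times p}\times\mathbb R^{(K-p)\times p}$ with $BC^T\in U$ have codimension at least $4$.*

*Consequently, if $\Theta\in\Sigma_p$ and $U'\subset V$ is a subspace of dimension at most $R-2$, then $\Sigma_p\cap(T_\Theta+U')$ has codimension at least $4$ in $\Sigma_p$.*

*Proof.* Put $a=L$ and $b=K-p\ge a$. Fix all columns of $B,C$ except the first ones, $u$ and $v$. For given $u$, the solutions $v$ form the empty set or a coset of $C_u=\{v:uv^T\in U\}$.

Suppose that the solutions $(u,v)$ have codimension at most $3$. Then, for some $0\le h\le3$, the vectors $u$ with $\dim C_u\ge b-3+h$ form a set of dimension at least $a-h$. This set contains $a-h$ independent vectors, so
$$\dim U\ge(a-h)(b-3+h)\ge(a-3)b,$$
contrary to (1).

For the second assertion, write elements of $\Sigma_p$ as products of two factors and pass to $V/T_\Theta\cong\mathbb R^{L\times(K-p)}$. $\square$

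Let $0\le k<R$ and $\Lambda_1,\dots,\Lambda_k\in\Sigma_p$. Let $B_i$ and $C_i$ be the column and row spaces of $\Lambda_i$, and put
$$T_i=T_{\Lambda_i}=B_i\otimes\mathbb R^K+\mathbb R^J\otimes C_i,\qquad S=\operatorname{span}\{\Lambda_1,\dots,\Lambda_k\},\qquad H=S^\perp,$$
$$A_i=(T_i+S)^\perp\quad(i\le k),\qquad A_l=H\quad(k<l\le R).$$
Elements of $A_1,\dots,A_k$ have rank at most $L$. If $X_l\in A_l$ for all $l$, then $\Lambda_i$ is a conormal of $M$ at $e_i$ whenever $X_i\neq0$. Write $\mathcal A=\{0\}\cup A_1\cup\dots\cup A_k$.

**Lemma 3.6.** *Generic $\Lambda_1,\dots,\Lambda_k$ have the following properties.*

**(G1)** *For each set $P$ of at most three indices, the sums $\sum_{i\in P}B_i$ and $\sum_{i\in P}C_i$ are direct, and the $\Lambda_j$ with $j\notin P$ are independent modulo $\sum_{i\in P}T_i$.*

**(G2)** *If $X\in H\setminus\mathcal A$, then $N_X\cap S=0$.*

**(G3)** *The set*
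$$\mathcal C=\{(X,\Lambda):X\in H,\ 1\le\operatorname{rank}X\le L,\ \Lambda\in N_X,\ |\Lambda|=1\}$$
*has dimension at most $n-k-1$. Its subset $\mathcal C_1$, where $\Lambda\in A_i^\perp$ for some $i\le k$, has dimension at most $n-k-4$. Its subset $\mathcal C_2$, where $\operatorname{rank}X=L$ and either $\operatorname{rank}\Lambda<p$ or the $\Lambda_j$ are dependent modulo $T_\Lambda$, has dimension at most $n-k-2$.*

**(G4)** $\dim(\Sigma_L\cap H)\ge n-k-c$.

*Proof.* (G1) holds because $\Sigma_p$ spans $V$ and each quotient in question has dimension at least $(J-3p)(K-3p)>k$.

For (G2), consider the map $(X,\Lambda_1,\dots,\Lambda_k)\mapsto(\langle X,\Lambda_i\rangle)_i$ on $\Sigma_r\times\Sigma_p^k$. It is a submersion wherever $X\notin N_{\Lambda_i}$ for all $i$. By parametric transversality, a generic $H$ is transversal to every $\Sigma_r$ outside $\mathcal A$.

For (G3), first drop the condition $X\in H$. The pairs $(X,\Lambda)$ then form a set of dimension $n-1$. Fix such a pair and let the $\Lambda_j$ vary. Each condition $\langle X,\Lambda_j\rangle=0$ has codimension at least one. Taking a generic fibre over $\Sigma_p^k$ gives the bound for $\mathcal C$.

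If $\Lambda\in T_i+S$, then one of the following holds.

- $\Lambda\in T_i$, that is, $\Lambda C_i^\perp\subset B_i$. Then either $C_i$ contains a fixed nonzero row of $\Lambda$, or $B_i$ contains a nonzero vector determined by $C_i$. This condition on $\Lambda_i$ has codimension at least $L\ge4$.
- For some $j\ne i$, we have $\Lambda_j\in T_i+\operatorname{span}\{\Lambda,\Lambda_l:l\ne i,j\}$. By Lemma 3.5, this condition on $\Lambda_j$ has codimension at least $4$.

The other $k-1$ matrices must still be orthogonal to $X$. The total codimension is thus at least $k+3$, which gives the bound for $\mathcal C_1$.

If $\operatorname{rank}\Lambda=p$, dependence modulo $T_\Lambda$ is handled by Lemma 3.5 in the same way. The pairs with $\operatorname{rank}X=L$ and $\operatorname{rank}\Lambda<p$ have dimension at most $n-2$ before $X\in H$ is imposed. This gives the bound for $\mathcal C_2$.

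For (G4), consider pairs $(U,X)$, where $U\subset\mathbb R^J$ has dimension $L$ and $0\ne X\in U\otimes\mathbb R^K$. They form a set of dimension $Lp+LK=n-c$. Counting for each fixed $U$, those with $X\in H$ have dimension at least $n-c-k$. By the generic fibre argument above, those that also have $\operatorname{rank}X<L$ have smaller dimension. In the remaining pairs, $X$ determines $U$. $\square$

For distinct $i,j,l\le k$, property (G1) gives
$$\dim A_i=L(K-p)-k+1,\qquad T_i\cap S=\mathbb R\Lambda_i,\qquad T_i\cap A_l^\perp=\mathbb R\Lambda_i+(T_i\cap T_l),\tag{4}$$
$$A_i^\perp\cap A_j^\perp\cap A_l^\perp=S.\tag{5}$$

Only (5) needs comment. Put $P=\{i,j,l\}$ and $S_P=\operatorname{span}\{\Lambda_h:h\in P\}$. By (G1), an element of the left side differs by an element of $S$ from an element of $\bigcap_{h\in P}(T_h+S_P)$. Write the latter in block form, using the three spaces $B_h$, the three spaces $C_h$, and complements. Each block lies outside the block row and block column of some $h\in P$. So the block vanishes, unless it is a diagonal block indexed by $P$, where it is a multiple of the corresponding $\Lambda$. This proves (5).

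Let $s(\Lambda)$ be the number of indices $l\le R$ with $\Lambda\in A_l^\perp$. If $\Lambda\notin S$, then all these indices are at most $k$, and $s(\Lambda)\le2$ by (5).

### 3.3. Adding a node

By Lemma 2.1, the case $k=R$ of the following statement completes the proof of Theorem 1.3.

**Proposition 3.7.** *For every $0\le k\le R$ there are a linear map $M:\mathbb R^R\to V$ and $\Lambda_1,\dots,\Lambda_k\in\Sigma_p$ such that:*

**(a)** *for each $i\le k$, the $\Lambda_j$ with $j\ne i$ are independent modulo $T_i$;*

**(b)** *the zeros of $M$ are exactly $e_1,\dots,e_k$, and each $e_i$ is a node with conormal $\Lambda_i$.*

*Proof.* The case $k=0$ holds because $R\le d_{\mathbb R}$. Assume the statement for some $k<R$.

**Step 1: the parameter space.** By (a), the spaces $A_l$ vary continuously with the $\Lambda_i$ near the given ones. By Lemma 3.2 and compactness of projective space, (b) survives small perturbations that keep $X_l\in A_l$ for all $l$. We may therefore assume (G1)–(G4). From now on the $\Lambda_i$ are fixed.

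We may also assume that
$$C_l\cap\ker X_i=0\qquad\text{for distinct }i,l\le k.\tag{6}$$
It suffices to find one element of $A_i$ that is injective on $C_l$, since a generic element then is. As $J-2p\ge p$, there is a matrix $Z$ that kills $C_i$, is injective on $C_l$, and has columns orthogonal to $B_i+B_l$. It is orthogonal to $T_i$ and to $\Lambda_l$. By (G1), adding an element of $(T_i+T_l)^\perp$ moves $Z$ into $A_i$. This does not change $Z$ on $C_l$.

Choose an open ball $O\subset A_1\times\dots\times A_{R-1}$ about $(X_1,\dots,X_{R-1})$ on which (6) holds, and on which (b) holds for the restriction to $\mathbb R^{R-1}$. Put
$$\mathcal U=O\times H,\qquad m=\dim\mathcal U,\qquad\text{so that}\quad\dim O=m-n+k.$$
Let $\Omega\subset\mathcal U$ be the nonempty open set where (b) holds.

For $M\in\mathcal U$, every zero other than $e_1,\dots,e_k$ has $x_R\ne0$. We call such a zero *new* and normalize it by $x_R=1$. Note that a vector $x$ with $x_R=1$, the value $M(x)$, and $X_1,\dots,X_{R-1}$ together determine $M$.

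In Steps 2 and 3 we define six exceptional subsets of $\mathcal U$, each of dimension at most $m-2$.

**Step 2: exceptional new zeros.**

**(E1)** *$M(x)\in\mathcal A$ for some $x$ with $x_R=1$.* By (4) and (1), this set has dimension at most
$$(R-1)+(m-n+k)+L(K-p)-k+1=m+R-p(K+L)\le m-4.$$

Let $\mathcal T$ be the set of triples $(M,x,\Lambda)$, where $M\in\mathcal U$, $x$ is a new zero with $M(x)\notin\mathcal A$, and $\Lambda$ is a unit conormal at $x$. Then $(M(x),\Lambda)\in\mathcal C$, and $\Lambda\notin S$ by (G2). Of the equations $\langle X_l,\Lambda\rangle=0$ with $l<R$, exactly $R-1-s(\Lambda)$ are nontrivial on $O$. So the triples over a subset $\mathcal C'\subset\mathcal C$ on which $s(\Lambda)=s$ have dimension at most
$$(R-1)+\dim\mathcal C'+(m-n+k)-(R-1-s)=m+s+\dim\mathcal C'-(n-k).\tag{7}$$
We have $s\le2$, and $s=0$ outside $\mathcal C_1$. Hence (G3) gives $\dim\mathcal T\le m-1$.

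**(E2)** *$M$ belongs to a triple over $\mathcal C_1\cup\mathcal C_2$.* The bound $m-2$ follows from (7) and (G3).

Let $\mathcal T_r$ consist of the triples with $s(\Lambda)=0$ and $\operatorname{rank}M(x)=r$. Let $(X,\Lambda)$ range over the unit normal bundle of $\Sigma_r$, which has dimension $n-1$. Locally, $\mathcal T_r$ is given by
$$M(x)-X=0,\qquad\langle X_l,\Lambda\rangle=0\quad(l<R).\tag{8}$$
These equations have surjective differential. Varying $(X,\Lambda)$ adjusts the first equation modulo $H$, because $T_X+H=V$ by (G2). Varying the $X_l$ with $l<R$ then adjusts the scalar equations. Varying $X_R\in H$ adjusts what remains. Thus $\mathcal T_r$ is empty or a manifold of dimension $m-1$. Let $\pi$ denote its projection to $\mathcal U$.

**(E3)** *$M$ is the image of a point of some $\mathcal T_r$ at which $\pi$ is not an immersion.* At such points $d\pi$ has rank at most $m-2$, so Sard's theorem gives the bound.

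Where $\pi$ is an immersion, there is no null pair. To see this, let $(y,\mu)$ be one, with $y_R=0$ and $D$ as in (3). The vector $(M(y),-D)$ satisfies the linearizations of $X\Lambda^T=0$ and $X^T\Lambda=0$. These define the tangent space of the normal bundle inside $T_X\times V$, since their solution space has dimension $n$. After adding a multiple of $\Lambda$ to $-D$ to respect $|\Lambda|=1$, we obtain a nonzero solution of the linearization of (8) with $\dot M=0$ and $\dot x=y$.

**(E4)** *$M$ is the image of two immersion points $(M,x,\Lambda)$ and $(M,x',\Lambda')$ with $x\ne x'$.* We argue as in the classical proof of biduality. Differentiate $M(x)=X$ and pair with $\Lambda$. This shows that the image of $d\pi$ is the kernel of the nonzero functional $\dot M\mapsto\langle\dot M(x),\Lambda\rangle$.

Suppose that the two functionals are proportional. Varying $X_R$ gives $\Lambda-t\Lambda'\in S$, where $t$ is their ratio. Varying $X_l$ then gives $(x_l-x_l')\Lambda\in A_l^\perp$. As $s(\Lambda)=0$, this forces $x=x'$. The two immersed hypersurfaces are therefore transversal, and (E4) has dimension at most $m-2$.

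**Step 3: exceptional old zeros.** Let $i\le k$. We use the notation of Section 3.1 at $e_i$, with $\lambda=(I_p\ \ 0)$. We choose the bases as semialgebraic functions of $X_i$ and count dimensions for each fixed $X_i$.

**(E5)** *There is a null pair with $y=0$ at some $e_i$.* Here $D\in N_{X_i}=B_i\otimes\ker X_i\subset T_i$, and $D\notin\mathbb R\Lambda_i$. For $l\le k$ with $l\ne i$, (G1) and (6) give $N_{X_i}\cap T_l=0$. By (4), $D\notin A_l^\perp$ for every $l\ne i$. So each $D$ imposes $R-1$ independent conditions on $M$. Up to scale, $D$ depends on $c-2$ parameters. The codimension is at least $R-c+1\ge2$.

**(E6)** *$M$ is outside (E1), and at some $e_i$ there is a null pair with $y_R=1$ and $\kappa=0$.* Split off the first $p$ columns of $\beta$ and $\mu$, and write
$$Y=M(y)=\begin{pmatrix}\alpha&\beta_1&\beta_2\\\gamma&0&0\end{pmatrix},\qquad D=\begin{pmatrix}0&\gamma^T&0\\\beta_1^T&-\mu_1&-\mu_2\end{pmatrix}.$$
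The matrix $D$ ranges over the hyperplane $T'=\{\operatorname{tr}\mu_1=0\}$ of $T_i$, which does not contain $\Lambda_i$. It determines $\gamma,\beta_1,\mu$. The blocks $(\alpha\ \ \beta_2)$ are coordinates on $N_{\Lambda_i}$. Given $D$, the condition $Y\in H$ confines them to a coset of $A_i$. So the pairs $(D,Y)$ have dimension at most $\dim T'+\dim A_i=n-k$.

If $D=0$, then $Y\in A_i$ and $M$ lies in (E1). Hence $D\notin S$, by (4). Since $D\in A_i^\perp$, the number $s'=s(D)-1$ is $0$ or $1$. We claim that, for each value of $s'$, the pairs $(D,Y)$ that occur have dimension at most $n-k-2-s'$.

If $s'=1$, then $D\in\mathbb R\Lambda_i+(T_i\cap T_l)$ for some $l\neq i$. This space has dimension $2p^2+1$, whereas $\dim T'=p(J+K-p)-1\ge2p^2+4$. The claim follows.

If $s'=0$, we use the two equations
$$Q(y)=\operatorname{tr}(\gamma\beta_1)=0,\qquad\kappa=\langle\mu_1,\gamma\beta_1\rangle+\langle G,(\alpha\ \ \beta_2)\rangle=0,$$
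where $G=\gamma^T(-\beta_1^T\ \ \mu_2)$. The space $A_i$ has codimension $k-1\le R-2$ in $N_{\Lambda_i}$. By Lemma 3.5, the matrices $D$ for which $G\perp A_i$ have codimension at least $4$ in $T'$. For every other $D$, the second equation is a nontrivial affine condition on $Y$. The first equation is a nontrivial condition on $D$. This proves the claim.

The vector $y$ has $R-2$ free coordinates. The equations $\langle X_l,D\rangle=0$ with $l\ne i,R$ give $R-2-s'$ conditions. Hence (E6) has dimension at most
$$(R-2)+(m-n+k)-(R-2-s')+(n-k-2-s')=m-2.$$

**Step 4: $\Omega$ is not dense.** For $i\le k$ we have $\dim A_i<L(K+p)-k=n-k-c$. By (G4), the pairs $(M,x)$ with $M\in\mathcal U$, $x_R=1$ and $M(x)\in\Sigma_L\setminus\mathcal A$ have dimension at least
$$(R-1)+(m-n+k)+(n-k-c)\ge m.$$
Since $\dim\mathcal T\le m-1$, one of these zeros has no conormal. It persists under perturbation, so a nonempty open subset of $\mathcal U$ misses $\Omega$.

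**Step 5: passing to the boundary.** Let $\mathcal B$ be the closure of the union of (E1)–(E6). Since $\mathcal U$ is convex and open and $\dim\mathcal B\le m-2$, the set $\mathcal U\setminus\mathcal B$ is connected. It meets both $\Omega$ and its complement. So it contains a boundary point $M$ of $\Omega$, and $M\notin\Omega$.

Every $e_i$ with $i\le k$ is still a node of $M$. Indeed, $\operatorname{im}\delta=\lambda^\perp$ there, since $M$ is outside (E5). If $e_i$ were not a node, Lemma 3.4 would give a null pair with $y\ne0$ and $\kappa=0$. Since $Q(y)=0$, the choice of $O$ forces $y_R\ne0$. Rescaling the pair would put $M$ in (E6).

As $M\notin\Omega$, it must have a new zero $x$. Every new zero has its value outside $\mathcal A$, by (E1). It also has a conormal, for otherwise it would persist in the nearby elements of $\Omega$. Since $M$ is outside (E2) and (E3), each new zero gives an immersion point of some $\mathcal T_r$. Since $M$ is outside (E4), $x$ is the only new zero.

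Thus $x$ is isolated, and its conormal $\Lambda$ has no null pair. By Lemma 3.3, $x$ is a node. Put $\Lambda_{k+1}=\Lambda$. Since $(M(x),\Lambda)\notin\mathcal C_1\cup\mathcal C_2$, this matrix has rank $p$, and (a) holds for $k+1$. Finally, change the basis of $\mathbb R^R$ so that $e_1,\dots,e_k$ are kept and $x$ becomes $e_{k+1}$. Then (b) holds for $k+1$. $\square$

## 4. Conclusion

Over $\mathbb C$, no uniqueness theorem for rank-$(1,L,L)$ decompositions can improve the bound $(J-L)(K-L)$ by more than one term. Over $\mathbb R$, for $L\ge5J/6$, the limit is instead $d_{\mathbb R}(J,K,L)$, again to within one term. For square matrices of corank one it is exactly $\max\{2,\rho(J)\}$. We have not determined in general which of the two values occurs, nor how far the constant $5/6$ can be lowered.
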